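# Exact worst-case rates of nonmonotone proximal gradient methods for Kurdyka–Łojasiewicz exponents above one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonmonotone proximal gradient (NPG) methods for the sum of a function with locally Lipschitz gradient and a lower semicontinuous function. We assume the Kurdyka–Łojasiewicz (KL) property at the limit point, with desingularization function $\kappa t^\theta$ and $\theta>1/2$. For $\theta<1$, the monotone method is known to converge with R-order at least $\nu=1/(2-2\theta)$. We determine how much of this speed the two standard nonmonotone line searches lose in the worst case. With the average line search and weight $p\in(0,1)$, the iterates converge only linearly, with exact factor $\sqrt{1-p}$. This persists at $\theta=1$, where finite termination had been asserted. With the max line search, memory $m$ and $\theta<1$, the exact R-order is $\nu^{1/(m+1)}$. The lower bounds hold on one-dimensional problems for every choice of trial stepsizes within the safeguards. For rational $\theta<1$, $m\ge1$ and a periodic choice of two trial stepsizes, they also hold for a strongly convex quadratic on a compact semialgebraic set.

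## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb X}\ q(x):=f(x)+g(x) \tag{Q}$$

on a Euclidean space $\mathbb X$, where $\nabla f$ is locally Lipschitz continuous and $g$ is proper and lower semicontinuous. An NPG method accepts a step when the new objective value lies sufficiently far below a reference value $R_k$. The average rule of Zhang and Hager [13] and the max rule of Grippo et al. [3] use, respectively,

$$R_0=q(x^0),\quad R_{k+1}=(1-p_k)R_k+p_kq(x^{k+1}),\qquad\text{and}\qquad R_k=\max_{0\le j\le\min\{m,k\}}q(x^{k-j}).$$

Jia and Wang [5] analyze both rules under the KL property with desingularization function $\kappa t^\theta$. For each rule they state a sublinear rate when $\theta<1/2$, a linear rate when $1/2\le\theta<1$, and finite termination when $\theta=1$. We keep their convention for $\theta$; many authors call $1-\theta$ the exponent. Related analyses are [7, 11] for the average rule and [6, 12] for the max rule.

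For $\theta\in(1/2,1)$ there is room for improvement, because monotone methods then converge superlinearly [1, 10]. Liu, Mordukhovich and Shen [9] recently proved superlinear convergence over blocks of $m+1$ iterations for the max rule. Under Hölder metric subregularity they also obtain an order independent of $m$, provided that each step is bounded by a multiple of the distance to a target set of stationary points. It is therefore natural to ask whether the dependence on $m$ comes only from the analysis, and whether the average rule is superlinear too.

We answer both questions in the negative. Put $\nu=1/(2-2\theta)$. The exact worst-case behavior of $\|x^k-\bar x\|$ is as follows.

| line search | $1/2<\theta<1$ | $\theta=1$ |
|---|---|---|
| monotone | R-order $\nu$ | finite termination |
| max, memory $m$ | R-order $\nu^{1/(m+1)}$ | finite termination |
| average, weight $p\in(0,1)$ | $\asymp(1-p)^{k/2}$ | $\asymp(1-p)^{k/2}$ |

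The upper bounds in the first two rows are essentially those of [1, 9, 10]. To our knowledge, the upper bound in the last row and all the lower bounds are new. The lower bounds concern actual runs of the algorithm with exactly solved subproblems. They come from three constructions.

- On a one-dimensional problem, every strategy for choosing the trial stepsizes produces the same slow sequence (Theorems 3.3 and 4.2). This includes safeguarded Barzilai–Borwein strategies.
- For $\theta<1$, $m\ge1$ and two periodically used stepsizes, the same rates occur when $f$ is a quadratic with condition number arbitrarily close to one and $g$ is the indicator function of a compact set (Theorems 3.6 and 4.3). The set is semialgebraic when $\theta$ is rational.
- For $\theta=1$, the average rule with a constant stepsize can converge to a strict local maximizer of a polynomial on a semialgebraic arc (Theorem 3.7).

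Thus the R-linear rate in [5] is optimal for the average rule. Two other assertions there need correction: finite termination of the average rule in [5, Theorem 3.9(i)], and Q-linear convergence of the max reference values in [5, Theorem 4.9(ii)].

Section 2 contains notation and estimates common to both rules. Sections 3 and 4 treat the average and the max line search, and Section 5 concludes.

## 2 Preliminaries

For positive sequences, $\alpha_k\asymp\beta_k$ means that $\alpha_k/\beta_k$ lies between two positive constants for all large $k$. A null sequence $\alpha_k$ has *exact R-order* $\sigma>1$ if $-\log\alpha_k\asymp\sigma^k$. The letters $c,C$ denote positive constants that are independent of $k$ and may change from line to line. We write $\widehat\partial$ and $\partial$ for the regular and limiting subdifferentials, and call $x$ stationary if $0\in\partial q(x)$.

**Definition 2.1.** The function $q$ has *KL exponent* $\theta\in(0,1]$ at $\bar x\in\operatorname{dom}q$ if there are $c,\rho>0$ such that

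$$\operatorname{dist}(0,\partial q(x))\ge c\,(q(x)-q(\bar x))^{1-\theta}$$

whenever $\|x-\bar x\|\le\rho$ and $0<q(x)-q(\bar x)<\rho$.

For $\theta\in(1/2,1)$ we set

$$\nu:=\frac1{2(1-\theta)},\qquad \omega:=\frac\theta{1-\theta}.$$

Then $\omega=2\nu-1=2\theta\nu>\nu>1$ and $1/\theta=1+1/\omega$.

**Assumption 2.2.** The function $q$ is bounded below, $g$ has an affine minorant, and $\nabla f$ is locally Lipschitz continuous.

The subproblems of the method minimize

$$Q_\gamma(y;x):=f(x)+\langle\nabla f(x),y-x\rangle+\frac\gamma2\|y-x\|^2+g(y).$$

**Algorithm (NPG).** Fix $\tau>1$, $\delta\in(0,1)$, $0<\gamma_{\min}\le\gamma_{\max}$ and $x^0\in\operatorname{dom}q$. At iteration $k$, choose a trial parameter $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$. For $\gamma=\gamma_k^0,\tau\gamma_k^0,\dots$, compute a minimizer $y$ of $Q_\gamma(\cdot\,;x^k)$ until

$$q(y)+\frac{\delta\gamma}2\|y-x^k\|^2\le R_k. \tag{2.1}$$

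Set $x^{k+1}:=y$ and $\gamma_k:=\gamma$.

We let the algorithm run indefinitely, so finite termination means that $\{x^k\}$ is eventually constant. For both rules, $R_k$ is nonincreasing and $R_k\ge q(x^k)$.

Under Assumption 2.2, an accumulation point with the KL property is the limit of the whole sequence; see [7] for the average rule with $\inf_kp_k>0$, and [6] for the max rule. We therefore state the upper bounds for sequences $x^k\to\bar x$, and write

$$\Delta_k:=\|x^{k+1}-x^k\|,\qquad e_k:=q(x^k)-q(\bar x),\qquad r_k:=R_k-q(\bar x).$$

The next lemma collects known arguments. Its first part follows [4, 8], and the bound on $\Delta_k$ for the max rule follows [6, Proposition 5.1].

**Lemma 2.3.** *Let Assumption 2.2 hold. Let $x^k\to\bar x$ be generated with the max rule, or with the average rule and $p_k\in[p_{\min},1]$, where $p_{\min}>0$. Suppose that $q$ has KL exponent $\theta\in(1/2,1]$ at $\bar x$. Then $e_k\to0$, $r_k\downarrow0$, and for all large $k$,*

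$$\Delta_k^2\le Cr_k,\qquad e_{k+1}\le\begin{cases}C\Delta_k^{2\nu},&\theta<1,\\0,&\theta=1.\end{cases} \tag{2.2}$$

*Proof.* Let $L$ be a Lipschitz constant of $\nabla f$ on the closed ball $U$ of radius $2$ around $\bar x$, and consider $k$ with $\|x^k-\bar x\|\le1$. Let $y$ minimize $Q_\gamma(\cdot\,;x^k)$. The inequality $Q_\gamma(y;x^k)\le q(x^k)\le q(x^0)$ and the affine minorant give $\gamma\|y-x^k\|^2\le C(1+\|y-x^k\|)$. Hence $y\in U$ once $\gamma$ exceeds a constant independent of $k$.

If $y,z\in U$, minimality of $y$ and the Lipschitz bound give

$$q(y)+\frac{\gamma-L}2\|y-x^k\|^2\le q(z)+\frac{\gamma+L}2\|z-x^k\|^2. \tag{2.3}$$

With $z=x^k$, this implies (2.1) when $(1-\delta)\gamma\ge L$. Thus $\{\gamma_k\}$ is bounded. Taking $y=x^{k+1}$ and $z=\bar x$, and using lower semicontinuity, we obtain $e_k\to0$. For either rule it follows that $r_k\downarrow0$.

The optimality condition of the subproblem gives $\operatorname{dist}(0,\partial q(x^{k+1}))\le(\gamma_k+L)\Delta_k$ for large $k$. If $e_{k+1}>0$, the KL inequality yields $e_{k+1}^{1-\theta}\le C\Delta_k$. Since $\Delta_k\to0$, this proves the second estimate in (2.2).

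For the first estimate, put $a:=\delta\gamma_{\min}/2$. The average rule gives $p_{\min}a\Delta_k^2\le r_k-r_{k+1}\le r_k$.

For the max rule, fix a large $k$ and set $D_j:=r_k-e_j$. For $j\ge k$, (2.1) gives $D_{j+1}\ge a\Delta_j^2$, and (2.3) gives $e_{j+1}\le e_j+\frac L2\Delta_j^2$. Hence $D_j\le(1+\frac L{2a})D_{j+1}$. Some $j\in\{k+1,\dots,k+m+1\}$ satisfies $e_j=r_{k+m+1}\ge0$, so that $D_j\le r_k$. Therefore $a\Delta_k^2\le D_{k+1}\le(1+\frac L{2a})^mr_k$. ∎

Most of our examples satisfy more than the convergence theory requires.

**Definition 2.4.** A pair $(f,g)$ is a *$\theta$-instance* if the following hold:

- $\nabla f$ is globally Lipschitz continuous;
- $\operatorname{dom}q$ is compact and $q$ is continuous on it;
- $\min q=q(0)=0$;
- for some $c>0$,

$$\|\xi\|\ge c\,q(x)^{1-\theta}\qquad\text{whenever }0<q(x)<\infty\text{ and }\xi\in\partial q(x). \tag{2.4}$$

By passing to limits, it suffices to check (2.4) for $\xi\in\widehat\partial q(x)$. A $\theta$-instance satisfies Assumption 2.2 and the continuity assumption of [5]. Each of its stationary points is a global minimizer at which $q$ has KL exponent $\theta$.

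## 3 The NPG Method with Average Line Search and Its Exact Rate

Throughout this section, $0<p_{\min}\le p_k\le p_{\max}<1$ and $\pi_k:=\prod_{j<k}(1-p_j)$. We begin with an upper bound whose rate depends only on the weights.

**Theorem 3.1.** *Let Assumption 2.2 hold, let $x^k\to\bar x$ be generated with the average rule, and let $q$ have KL exponent $\theta\in(1/2,1]$ at $\bar x$. Then*

$$r_k\le C\pi_k,\qquad\|x^k-\bar x\|\le C\sqrt{\pi_k}.$$

*If $\theta<1$, then also $e_k\le C\pi_k^\nu$.*

*Proof.* By Lemma 2.3, $e_{k+1}\le Cr_k^\nu$ for large $k$, where we may take $\nu=2$ if $\theta=1$. Thus

$$r_{k+1}\le(1-p_k)r_k+Cr_k^\nu.$$

As $r_k\to0$, we eventually have $r_{k+1}\le(1-p_{\min}/2)r_k$. In particular, $\sum_kr_k^{\nu-1}<\infty$. The recursion also gives

$$\frac{r_{k+1}}{\pi_{k+1}}\le\Big(1+\frac{Cr_k^{\nu-1}}{1-p_{\max}}\Big)\frac{r_k}{\pi_k},$$

so $r_k/\pi_k$ is bounded. For large $k$, the geometric decay of $r_k$ yields $\|x^k-\bar x\|\le C\sum_{j\ge k}\sqrt{r_j}\le C\sqrt{r_k}$. Finally, $e_{k+1}\le C\pi_k^\nu\le C\pi_{k+1}^\nu$. ∎

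To attain these bounds, we prescribe the iterates and build a problem around them, as is customary in worst-case analysis [2]. A large quadratic term, subtracted from $f$ and added to $g$, makes the subproblem solutions independent of the stepsize.

**Lemma 3.2.** *Let $\theta\in(1/2,1]$ and $\lambda\in(0,1)$. Let $t_0\le1$, $0<t_{k+1}\le\lambda t_k$ and $d_k:=t_k-t_{k+1}$. Put $M:=1+\gamma_{\max}$ and*

$$v_0:=Mt_0^2,\qquad v_{k+1}:=\begin{cases}d_k^{2\nu},&\theta<1,\\0,&\theta=1.\end{cases}$$

*Suppose that*

$$v_k^\theta\le d_k/6\qquad\text{for all }k. \tag{3.1}$$

*Then there is a $\theta$-instance on $\mathbb R$ with $q(t_k)=v_k$ such that $t_{k+1}$ is the unique minimizer of $Q_\gamma(\cdot\,;t_k)$ for every $k$ and every $\gamma\in(0,\gamma_{\max}]$. This step passes the test (2.1) whenever $R_k\ge Mt_k^2$.*

*Proof.* Set $I_k:=[t_k-v_k^\theta,t_k]$ and $\mathcal C:=\{0\}\cup\bigcup_kI_k$. By (3.1), the intervals are disjoint and $\mathcal C$ is compact. Let $s_k:=v_k^{1-\theta}$ if $v_k>0$, and $s_k:=0$ otherwise. Define

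$$q(x):=v_k-s_k(t_k-x)\ \text{ on }I_k,\qquad q(0):=0,\qquad q:=\infty\ \text{ off }\mathcal C.$$

This function is nonnegative, continuous on $\mathcal C$, and zero at the left endpoint of each $I_k$. If $x\in I_k$ and $q(x)>0$, approaching $x$ from the left shows that every regular subgradient is at least $s_k\ge q(x)^{1-\theta}$. This proves (2.4). Note also that $s_{k+1}\le d_k$ and $v_{k+1}\le d_k^2$.

We now split $q$. Choose a smooth function $\zeta$, supported in $|x|<(1-\lambda)/3$, with $\zeta(0)=0$, $\zeta'(0)=3/4$ and $\zeta\le0$ on $(-\infty,0]$. With $K:=8\gamma_{\max}+16$, put

$$\varphi(x):=K\sum_kd_k^2\,\zeta\Big(\frac{x-t_k}{d_k}\Big),\qquad f(x):=\varphi(x)-\frac K2x^2,\qquad g:=q-f.$$

Since $d_{k+1}\le t_k\le d_k/(1-\lambda)$, the summands centered at $t_k$ and $t_{k+1}$ each reach at most $d_k/3$ into $[t_{k+1},t_k]$. Their supports are therefore disjoint, and

$$\varphi\le0\text{ on }\mathcal C,\qquad\varphi(t_k)=0,\qquad\varphi'(t_k)=\tfrac34Kd_k.$$

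Moreover, $|\varphi''|\le K\max|\zeta''|$ away from $0$, while $\varphi(x)=O(x^2)$ and $\varphi'(x)=O(|x|)$. Hence $f'$ is globally Lipschitz continuous, and $(f,g)$ is a $\theta$-instance.

Up to an additive constant,

$$Q_\gamma(y;t_k)=q(y)-\varphi(y)+\frac{K+\gamma}2(y-y_k)^2,\qquad y_k:=t_k-\frac{3Kd_k}{4(K+\gamma)}.$$

Here $d_k/4\le y_k-t_{k+1}\le d_k/3$. The term $-\varphi$ attains its minimum over $\mathcal C$ at $t_{k+1}$. We compare the other two terms at $y\in\mathcal C$ with their values at $t_{k+1}$.

**Case 1: $y>t_{k+1}$.** Then $y\ge t_k-d_k/6$, so $y-y_k\ge d_k/2$. The quadratic term increases by at least $\frac K2(\frac14-\frac19)d_k^2>d_k^2$. The term $q$ decreases by at most $v_{k+1}\le d_k^2$.

**Case 2: $y<t_{k+1}$.** The quadratic term increases by at least $\frac K4d_k(t_{k+1}-y)$. The term $q$ decreases by at most $s_{k+1}(t_{k+1}-y)\le d_k(t_{k+1}-y)$.

Thus $t_{k+1}$ is the unique minimizer. The last assertion follows from $v_{k+1}+\frac{\delta\gamma}2d_k^2\le Mt_k^2$. ∎

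**Theorem 3.3.** *Let $\theta\in(1/2,1]$, the parameters of the algorithm and the weights $\{p_k\}$ be given. There are a $\theta$-instance on $\mathbb R$ and a point $x^0>0$ such that, for every choice of trial parameters, the average rule generates*

$$x^k=x^0\sqrt{\pi_k}.$$

*If $\theta<1$, then $q(x^k)\asymp\pi_k^\nu$ and no iterate is stationary.*

*Proof.* Apply Lemma 3.2 with $t_k:=\varepsilon\sqrt{\pi_k}$ and $\lambda:=\sqrt{1-p_{\min}}$. We check (3.1) for small $\varepsilon>0$. For $k=0$, it follows from $v_0^\theta=M^\theta\varepsilon^{2\theta}$, $d_0\ge(1-\lambda)\varepsilon$ and $2\theta>1$. For the other indices it is trivial if $\theta=1$. If $\theta<1$, it follows from

$$v_{k+1}^\theta=d_k^\omega\le\varepsilon^{\omega-1}t_k,\qquad d_{k+1}\ge(1-\lambda)\sqrt{1-p_{\max}}\;t_k.$$

Start at $x^0=t_0$. Since $q\ge0$, we have $R_k\ge\pi_kR_0=Mt_k^2$. By induction, every first trial is accepted and $x^k=t_k$. If $\theta<1$, then $q(x^{k+1})=d_k^{2\nu}\asymp\pi_{k+1}^\nu$, and (2.4) excludes stationarity. ∎

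This example has a domain with infinitely many components and an oscillating smooth part. We next show that neither feature is needed if two stepsizes are used. The feasible set will consist of three surfaces, each with a curve of minimizers along one edge. Short steps move the iterate toward that edge. Long steps move it to the next surface and away from the edge.

Let $\theta\in(1/2,1)$ and $\gamma_{\min}<\gamma_{\max}$. Fix

$$\beta:=\frac{\gamma_{\max}-\gamma_{\min}}{2\gamma_{\min}},\qquad0<\varepsilon\le\min\Big\{\frac18,\frac\beta4\Big\},\qquad\eta:=\Big(\frac\varepsilon4\Big)^\nu.$$

Let $\mathbb X=(\mathbb R^6)^3$, with coordinates $x_{j,1},\dots,x_{j,6}$ in block $j$. Block indices are read modulo $3$. Define

$$P(x):=\sum_j\big(x_{j,2}^2+2x_{j+1,2}\,x_{j,3}+x_{j+1,5}\,x_{j,1}\big),$$

$$f(x):=\gamma_{\min}\Big(\frac12\|x\|^2+\sum_j(x_{j,4}+x_{j,6})-\varepsilon P(x)\Big). \tag{3.2}$$

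Since $|P(x)|\le2\|x\|^2$, the eigenvalues of $\nabla^2f$ lie in $[(1-4\varepsilon)\gamma_{\min},(1+4\varepsilon)\gamma_{\min}]$.

Let $T(b):=\lambda b^\mu$, where $\lambda\in(0,1)$ and $\mu\in\{1,\nu\}$ will be chosen later. Put

$$A(b):=\eta b^\nu,\qquad B(b):=A(T(b)),\qquad h(b):=-1+\sqrt{1-b^2-(1-2\varepsilon)A(b)^2-B(b)^2}.$$

For $b\in[0,\frac12]$ and $w\in[0,1]$, let $z_j(b,w)$ be the vector whose $j$th block is

$$\big(b,\ A(b),\ B(b),\ h(b),\ w,\ w^{1/\theta}\big)$$

and whose other blocks vanish. Let $g$ be the indicator function of the set $\mathcal C$ of all these vectors. The set $\mathcal C$ is compact, and it is semialgebraic if $\theta$ is rational.

The choice of $h$ gives

$$q(z_j(b,w))=\gamma_{\min}\psi(w),\qquad\psi(w):=w^{1/\theta}+\tfrac12\big(w^2+w^{2/\theta}\big).$$

On $[0,1]$, the function $\psi$ is strictly convex and satisfies

$$w^{1/\theta}\le\psi(w)\le2w^{1/\theta},\qquad w^{1/\omega}\le\psi'(w)\le5w^{1/\omega}. \tag{3.3}$$

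Since $B(b)\le A(b)\le b$ and $|h(b)|\le3b^2$, we also have

$$b\le\|z_j(b,w)\|\le3b\qquad\text{if }w\le b/2. \tag{3.4}$$

**Lemma 3.4.** *This pair $(f,g)$ is a $\theta$-instance. There is $c_0\in(0,1]$ such that the following hold for $x=z_i(a,u)$ with $a,u>0$.*

*(a) If $u<a/2$, every minimizer of $Q_{\gamma_{\max}}(\cdot\,;x)$ has the form $z_i(a,w)$, where $w<u$ and*

$$\Big(\frac{2\beta u}{5+2\beta}\Big)^\omega\le w\le(6\beta u)^\omega.$$

*(b) If $u\le c_0a^\omega$, the unique minimizer of $Q_{\gamma_{\min}}(\cdot\,;x)$ is $z_{i+1}(T(a),w)$, where*

$$(\varepsilon a/5)^\omega\le w\le(\varepsilon a)^\omega.$$

*Proof.* For $w>0$, the feasible curve $t\mapsto z_j(b,w-t)$ has speed at most $3$ at $t=0$. Along it, $q$ decreases at rate $\gamma_{\min}\psi'(w)$. Every regular subgradient at $z_j(b,w)$ therefore has norm at least $\gamma_{\min}w^{1/\omega}/3$. As $1/\omega=(1-\theta)/\theta$, the bounds (3.3) give (2.4). The other properties of a $\theta$-instance are immediate.

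Now let $y=z_j(b,w)$. Since $f$ is quadratic,

$$\frac{Q_\gamma(y;x)}{\gamma_{\min}}=\psi(w)+\varepsilon P(y-x)+\frac{\gamma-\gamma_{\min}}{2\gamma_{\min}}\|y-x\|^2, \tag{3.5}$$

where

$$P(y-x)=\begin{cases}(A(b)-A(a))^2,&j=i,\\A(a)^2+A(b)^2-2A(b)B(a)-aw,&j=i+1,\\A(a)^2+A(b)^2-2A(a)B(b)-ub,&j=i-1.\end{cases}$$

(a) Let $\gamma=\gamma_{\max}$. For $j\ne i$, the expression (3.5) is at least $(\beta-2\varepsilon)\|y-x\|^2\ge\beta a^2/2$. At $y=z_i(a,0)$ it is at most $2\beta u^2<\beta a^2/2$. Every minimizer therefore has $j=i$.

For $j=i$, the variables $b$ and $w$ separate. The minimum in $b$ is attained only at $b=a$, and $w$ minimizes

$$\psi(w)+\beta(w-u)^2+\beta(w^{1/\theta}-u^{1/\theta})^2.$$

The derivative of this function is negative at $0$ and positive on $[u,1]$. Hence $0<w<u$, and stationarity gives $2\beta(u-w)\le\psi'(w)\le6\beta u$. The stated bounds follow from (3.3) and $w\le w^{1/\omega}$.

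(b) Let $\gamma=\gamma_{\min}$. For $j=i$, the expression (3.5) is nonnegative. For $j=i+1$ it equals

$$\psi(w)-\varepsilon aw+\varepsilon\big(A(b)-B(a)\big)^2+\varepsilon\big(A(a)^2-B(a)^2\big).$$

Its unique minimizer is given by $b=T(a)$ and $\psi'(w)=\varepsilon a$, so (3.3) yields the stated bounds on $w$. Testing with $w=(\varepsilon a/4)^\omega$ shows that the minimum is at most

$$-2\eta^2a^{2\nu}+\varepsilon\eta^2a^{2\nu}\le-\eta^2a^{2\nu}.$$

For $j=i-1$, completing the square in $A(a)$ and using $T(b)\le\lambda b$ bounds (3.5) from below by

$$\varepsilon\big(\eta^2(1-\lambda^{2\nu})b^{2\nu}-ub\big)\ge-Cu^{2\nu/(2\nu-1)}=-Cu^{1/\theta}\ge-Cc_0^{1/\theta}a^{2\nu}.$$

Here $C$ depends only on $\theta,\varepsilon,\lambda$. It suffices to choose $c_0$ with $Cc_0^{1/\theta}<\eta^2$. ∎

We now combine $n-1$ short steps with one long step. The line search is ignored for the moment.

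**Lemma 3.5.** *Let $n\ge2$, $K\ge\lambda^{-2}$, $a_{j+1}:=T(a_j)$ and $x^0:=z_0(a_0,(Ka_0^2)^\theta)$. Let $x^{k+1}$ be any minimizer of $Q_{\gamma_k}(\cdot\,;x^k)$, where*

$$\gamma_k=\gamma_{\min}\ \text{ if }n\text{ divides }k+1,\qquad\gamma_k=\gamma_{\max}\ \text{ otherwise}. \tag{3.6}$$

*If $a_0>0$ is small enough, then for all $j\ge0$ and $jn\le k<(j+1)n$ we have $x^k=z_j(a_j,u_k)$ with $u_k>0$, and*

$$a_j\le\|x^k\|\le3a_j,\qquad q(x^{k+1})+\frac{\gamma_k}2\Delta_k^2\le20\gamma_{\max}a_j^2, \tag{3.7}$$

$$q(x^0)\ge\gamma_{\min}Ka_0^2,\qquad\gamma_{\min}(\varepsilon a_j/5)^{2\nu}\le q(x^{(j+1)n})\le2\gamma_{\min}a_j^{2\nu}. \tag{3.8}$$

*Moreover, $q(x^k)\le Ca_j^{2\omega}$ for $jn<k<(j+1)n$.*

*Proof.* Since $2\theta>1$, we can choose $a_0\le1/2$ such that

$$(Ka^2)^\theta<a/2,\qquad\big(6\beta(Ka^2)^\theta\big)^\omega\le c_0a^\omega\qquad\text{for all }a\in(0,a_0].$$

Suppose that $x^{jn}=z_j(a_j,u_{jn})$ with $0<u_{jn}\le(Ka_j^2)^\theta$, which is true for $j=0$. By Lemma 3.4(a), the next $n-1$ steps preserve the block and $a_j$ and decrease $u_k$. They give

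$$0<u_k\le\big(6\beta(Ka_j^2)^\theta\big)^\omega\le c_0a_j^\omega\qquad\text{for }jn<k<(j+1)n.$$

In particular, $q(x^k)\le Ca_j^{2\omega}$ for these $k$. Lemma 3.4(b) now applies and gives $x^{(j+1)n}=z_{j+1}(a_{j+1},u_{(j+1)n})$, with

$$(\varepsilon a_j/5)^\omega\le u_{(j+1)n}\le a_j^\omega=(a_j^{2\nu})^\theta\le(Ka_{j+1}^2)^\theta.$$

This closes the induction. The bounds on $\|x^k\|$ follow from (3.4), and (3.8) follows from (3.3). For $jn\le k<(j+1)n$ we have $q(x^{k+1})\le2\gamma_{\min}a_j^{2\nu}$ and $\Delta_k\le6a_j$, which completes (3.7). ∎

**Theorem 3.6.** *Let $\theta\in(1/2,1)$, $\gamma_{\min}<\gamma_{\max}$ and $p_k\equiv p\in(0,1)$. There is a $\theta$-instance in which $f$ is the strongly convex quadratic (3.2) and $g$ is the indicator function of a compact set, semialgebraic for rational $\theta$, with the following property. From a suitable $x^0$, the average rule with trial parameters (3.6) never backtracks, no iterate is stationary, and*

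$$\|x^k\|\asymp(1-p)^{k/2},\qquad q(x^{2j})\asymp(1-p)^{2\nu j}.$$

*Proof.* Take $n=2$, $\mu=1$ and $\lambda=1-p$, so that $a_j=(1-p)^ja_0$. Choose $K\ge\lambda^{-2}$ with $(1-p)\gamma_{\min}K\ge20\gamma_{\max}$. For $k\in\{2j,2j+1\}$,

$$R_k\ge(1-p)^{2j+1}q(x^0)\ge20\gamma_{\max}a_j^2.$$

By (3.7), every step of Lemma 3.5 is accepted. The rates follow from (3.7) and (3.8). No iterate is stationary because $q(x^k)>0$. ∎

For $\theta=1$, the iterates in Theorem 3.3 move among global minimizers after the first step. Finite termination can also fail in a second way, because the KL inequality imposes no condition below the level $q(\bar x)$.

**Theorem 3.7.** *Let $\gamma>0$ and $p_k\equiv p\in(0,1)$. There are a quartic polynomial $f$ on $\mathbb R^5$ and a compact semialgebraic arc $\mathcal C$, with indicator function $g$, such that the following hold.*

*(a) The origin is stationary and is a strict local maximizer of $f$ on $\mathcal C$. In particular, $q$ has KL exponent $1$ there.*

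*(b) For all $x^0$ in a nonempty relatively open subset of $\mathcal C$, the average rule with $\gamma_k^0\equiv\gamma$ never backtracks, $\|x^k\|\asymp(1-p)^{k/2}$, and $q(x^1)<q(x^2)<\dots<q(0)$.*

*Proof.* Put $\lambda:=\sqrt{1-p}$, $\alpha:=(1-\lambda)/4$ and

$$G(b,a):=(b-\lambda a)^2\big[(b-(1+\alpha)a)^2+\alpha^2a^2\big].$$

For each $a$, the function $G(\cdot,a)$ is nonnegative and vanishes only at $b=\lambda a$. Its derivative at $b=a$ is $-16\alpha^3a^3$. Hence the homogeneous polynomial

$$H(b,a):=G(b,a)+4\alpha^3b^4=\sum_{j=0}^4c_ja^{4-j}b^j$$

has zero $b$-derivative at $b=a$. Subtracting its first-order Taylor polynomial in $b$ gives

$$\sum_{j=2}^4c_ja^{4-j}\big(b^j-a^j-ja^{j-1}(b-a)\big)=H(b,a)-H(a,a). \tag{3.9}$$

Define

$$f(x):=\sum_{j=2}^4c_jx_1^{4-j}(x_j-x_1^j)+x_5+\frac\gamma2\|x\|^2.$$

Let $K:=4(8\gamma+2)/(1-\lambda)^2$. For a small $\rho\in(0,1)$ and $|b|\le\rho$, set

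$$\phi(b):=-4\alpha^3b^4+K\max\{b-\lambda\rho,0\}^2,$$

$$z(b):=\Big(b,\ b^2,\ b^3,\ b^4,\ \frac{-1+\sqrt{1+2\gamma\phi(b)-\gamma^2(b^2+b^4+b^6+b^8)}}\gamma\Big).$$

Since $|\phi(b)|\le(K+1)b^2$, we can fix $\rho$ so small that $z$ is well defined and $|b|\le\|z(b)\|\le2|b|$. Let $\mathcal C:=z([-\rho,\rho])$. At $z(b)$, the sum in the definition of $f$ vanishes and the remaining two terms add up to $\phi(b)$. Thus $f(z(b))=\phi(b)$, and $0=z(0)$ is a strict local maximizer on $\mathcal C$. The KL inequality at $0$ is then vacuous.

By (3.9),

$$Q_\gamma(z(b);z(a))=G(b,a)+K\max\{b-\lambda\rho,0\}^2-H(a,a).$$

For $a\in[0,\rho]$, the unique minimizer is $b=\lambda a$. The case $a=0$ shows that the origin is stationary, which proves (a).

For (b), take $(1+\lambda)\rho/2<b_0<\rho$ and consider $x^k:=z(\lambda^kb_0)$. Then

$$q(x^0)\ge(8\gamma+1)\rho^2,\qquad q(x^j)=-4\alpha^3b_0^4(1-p)^{2j}\quad\text{for }j\ge1.$$

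The reference values of this sequence satisfy

$$R_k=(1-p)^k\Big(q(x^0)-4\alpha^3b_0^4\,p\sum_{j=1}^k(1-p)^j\Big)\ge8\gamma\rho^2(1-p)^k.$$

Since $q(x^{k+1})<0$ and $\Delta_k\le4\lambda^k\rho$, every step satisfies (2.1). Hence $\{x^k\}$ is the run of the algorithm. ∎

Theorems 3.3 and 3.7 include the weights $p\in[4/5,1)$ allowed in [5]. In both, neither $\{x^k\}$ nor $\{R_k\}$ is eventually constant when $\theta=1$.

## 4 The NPG Method with Max Line Search and Its Exact Order

Fix the memory $m\ge0$. For $\theta\in(1/2,1)$, put

$$\sigma:=\nu^{1/(m+1)}.$$

We first record the upper bound. It is a form of the block superlinear convergence and finite termination results of [9], and the short proof is included for completeness.

**Theorem 4.1.** *Let Assumption 2.2 hold, let $x^k\to\bar x$ be generated with the max rule, and let $q$ have KL exponent $\theta\in(1/2,1]$ at $\bar x$. If $\theta=1$, then $\{x^k\}$ is eventually constant. If $\theta<1$, then for all large $k$,*

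$$r_k\le\exp(-c\sigma^k),\qquad\|x^k-\bar x\|\le\exp(-c\sigma^k).$$

*Proof.* If $\theta=1$, Lemma 2.3 gives $r_k=0$, and then $\Delta_k=0$, for large $k$. If $\theta<1$, it gives

$$r_{k+m+1}=\max_{k\le j\le k+m}e_{j+1}\le Cr_k^\nu.$$

Put $N:=C^{1/(\nu-1)}$ and choose a large $k_1$ with $Nr_{k_1}\le\exp(-1)$. Then $Nr_{k_1+j(m+1)}\le\exp(-\nu^j)$ for all $j$. The first bound follows by monotonicity of $r_k$. The second follows by summing $\Delta_j\le C\sqrt{r_j}$ over $j\ge k$. ∎

The next result shows that no strategy for the trial parameters improves this order.

**Theorem 4.2.** *Let $\theta\in(1/2,1)$, $m\ge0$ and the parameters of the algorithm be given. There are a $\theta$-instance on $\mathbb R$ and a point $x^0$ such that the max rule generates the same sequence for every choice of trial parameters. Both $|x^k|$ and $q(x^k)$ tend to zero with exact R-order $\sigma$.*

*Proof.* With $M=1+\gamma_{\max}$, choose $N>0$ such that $4^{-\nu}N^{2\nu-2}=M$, and set $t_k:=N\varepsilon^{\sigma^k}$. For small $\varepsilon>0$ we have $t_0\le1$ and $t_{k+1}\le t_k/2$. Thus $t_k/2\le d_k\le t_k$.

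We verify (3.1). Since $2\theta>1$ and $\omega>\nu\ge\sigma$, a further decrease of $\varepsilon$ ensures

$$\frac{v_0^\theta}{t_0}=M^\theta t_0^{2\theta-1}\le\frac1{12},\qquad\frac{v_{k+1}^\theta}{t_{k+1}}\le N^{\omega-1}\varepsilon^{(\omega-\sigma)\sigma^k}\le\frac1{12}.$$

Take the instance from Lemma 3.2 with $\lambda=1/2$, and start at $x^0=t_0$. Suppose that $x^j=t_j$ for all $j\le k$. If $k\le m$, then $R_k\ge v_0\ge Mt_k^2$. If $k>m$, then

$$R_k\ge v_{k-m}\ge(t_{k-m-1}/2)^{2\nu}=4^{-\nu}N^{2\nu}\varepsilon^{2\sigma^k}=Mt_k^2.$$

The first trial is therefore accepted, and $x^{k+1}=t_{k+1}$. Finally, $-\log t_k\asymp\sigma^k$ and $-\log v_k\asymp\sigma^k$. ∎

The case $m=0$ shows that the order $\nu$ is optimal for the monotone line search as well. For $m\ge1$, the quadratic of Section 3 also attains the bound.

**Theorem 4.3.** *Let $\theta\in(1/2,1)$, $\gamma_{\min}<\gamma_{\max}$ and $m\ge1$. There is a $\theta$-instance in which $f$ is the strongly convex quadratic (3.2) and $g$ is the indicator function of a compact set, semialgebraic for rational $\theta$, with the following property. From a suitable $x^0$, the max rule with trial parameters (3.6) and $n=m+1$ never backtracks, and both $\|x^k\|$ and $q(x^k)$ have exact R-order $\sigma$. Moreover, $R_{k+1}=R_k>0$ infinitely often, so $\{R_k\}$ does not converge Q-linearly.*

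*Proof.* Take $\mu=\nu$. Choose $\lambda\in(0,1)$ and then $K\ge\lambda^{-2}$ such that

$$\gamma_{\min}(\varepsilon/5)^{2\nu}\lambda^{-2}\ge20\gamma_{\max},\qquad\gamma_{\min}K\ge20\gamma_{\max}.$$

This is possible because $\varepsilon$ was fixed before $\lambda$. Consider a sequence from Lemma 3.5. Since $a_{j+1}=\lambda a_j^\nu$, (3.8) gives $q(x^{jn})\ge20\gamma_{\max}a_j^2$ for all $j\ge0$. For $jn\le k<(j+1)n$, the iterate $x^{jn}$ is still in memory, so $R_k\ge q(x^{jn})$. By (3.7), every step is accepted.

The recursion for $a_j$ has the solution

$$\lambda^{1/(\nu-1)}a_j=\big(\lambda^{1/(\nu-1)}a_0\big)^{\nu^j}.$$

Thus $-\log a_j\asymp\nu^j$, and (3.7) gives $-\log\|x^k\|\asymp\sigma^k$. For $jn\le k<(j+1)n$, Lemma 3.4(a) gives $c\,u_{jn}^{\omega^m}\le u_k\le u_{jn}$. Together with (3.3) and (3.8), this yields $-\log q(x^k)\asymp\sigma^k$.

Finally, for $0<|k-jn|<n$, Lemma 3.5 gives $q(x^k)\le Ca_{j-1}^{2\omega}$, whereas $q(x^{jn})\ge ca_{j-1}^{2\nu}$. Since $\omega>\nu$, we obtain $R_{jn}=\dots=R_{jn+m}=q(x^{jn})>0$ for all large $j$. ∎

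Three observations locate these examples relative to the known positive results.

First, the slowdown is caused by the line search. On any $\theta$-instance with $\theta\in(1/2,1)$, every run of the monotone method converges to a global minimizer by [4, 8]. Its R-order is at least $\nu$, by Theorem 4.1 with $m=0$.

Second, stepsizes only slightly longer than $1/L$ suffice. If $\nabla f$ is $L$-Lipschitz and $L<\gamma_{\min}$, then (2.3) gives $\Delta_k^2\le C(e_k-e_{k+1})$ under either rule. For $\theta\in(1/2,1)$, (2.2) then gives $0\le e_{k+1}\le Ce_k^\nu$, so the R-order is at least $\nu$. In Theorems 3.6 and 4.3, we have $L\le(1+4\varepsilon)\gamma_{\min}$ with $\varepsilon$ arbitrarily small.

Third, the proof of Lemma 3.4 shows that the quadratic instance satisfies

$$\operatorname{dist}(x,\operatorname{argmin}q)\le C\operatorname{dist}(0,\partial q(x))^\omega.$$

By Theorem 4.3, the hypothesis on the step lengths in the memory-independent result [9, Theorem 3.4 and Corollary 3.6] therefore cannot be dropped, even for projected gradient steps on a strongly convex quadratic.

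## 5 Conclusion

For KL exponents above one half, the two nonmonotone line searches have different worst-case behavior. The max rule keeps finite termination at $\theta=1$, but for $\theta<1$ it reduces the R-order from $\nu$ to exactly $\nu^{1/(m+1)}$. The average rule with constant weight $p<1$ loses both superlinear convergence and finite termination, and its exact worst-case factor is $\sqrt{1-p}$.

All our lower bounds use a nonconvex $g$. The examples that cover every stepsize strategy are not semialgebraic, while the quadratic examples use two trial parameters. We have not determined the worst-case order of the max rule for polynomial $f$, semialgebraic $g$ and a single fixed trial parameter.
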